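\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\nlog}{nlog}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Her}{\mathrm{H}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\imath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\so}{\mathcal{SO}}
\newcommand{\sk}{\mathbf{Skew}}
\newcommand{\reg}{\mathcal{S}}
\newcommand{\conj}{\mathfrak{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cs}{\mathcal{J}}
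\newcommand{\tame}{\mathcal{T}}
\newcommand{\Nnear}{N_{\mathrm{near}}}

\title{The Logarithm of Special Orthogonal Matrices:\\ Nearly Matching Bounds on the Number of Local Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nearby logarithm of Deng, Absil, Gallivan and Huang inverts the exponential of skew-symmetric matrices around a reference matrix. For $n\ge3$, an $n\times n$ rotation lies in the domain of a nearby logarithm, or of any continuous local inverse, exactly when $-1$ has multiplicity at most two in its spectrum. We determine how large a fixed family of local inverses must be to cover all these rotations. With nearby logarithms the answer is $2^{k(k-1)/2}$, where $k=\lceil n/2\rceil$, up to a factor $O(n^2\log n)$. The growth rate $2^{n^2/8+O(n)}$ persists for all continuous branches that select a logarithm closest to a reference in the Frobenius norm. In contrast, we construct $2n-2$ explicit smooth branches that cover the same set. This count is optimal when $n-1$ is a power of two, and within $O(\log n)$ of optimal for every $n$. If each rotation must lie inside some domain with a relative margin $\rho\le1/8$, then the optimal count is $\exp(\Theta(\log n+\rho^2n))$. The bounds for nearby logarithms rest on a sharp inequality for the probability that a skew-symmetric form tames a random complex structure.
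\end{abstract}

\section{Introduction}

Interpolation, averaging and optimization of rotations are often carried out in logarithmic coordinates. These computations need a continuous right inverse of
\[
\exp:\sk_n\to\so_n,\qquad\text{where}\quad
\begin{cases}
\sk_n=\{A\in\R^{n\times n}:A^\T=-A\},\\
\so_n=\{Q\in\R^{n\times n}:Q^\T Q=I,\ \det Q=1\}.
\end{cases}
\]
The principal logarithm provides one until an eigenvalue reaches $-1$. To pass this barrier, Deng, Absil, Gallivan and Huang~\cite{DAGH} attach a \emph{nearby logarithm} $\nlog_A$ to each $A\in\sk_n$ at which the derivative of $\exp$ is invertible. Its values lie within spectral distance $\pi$ of $A$, and $\nlog_0$ is the principal logarithm.

Taken together, the nearby logarithms reach as far as any local inverse can. Their domains fill the open set
\begin{equation}\label{eq:omega}
\Omega_n=\{Q\in\so_n:\dim\ker(I+Q)\le2\},
\end{equation}
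and no rotation outside $\Omega_n$ has a continuous logarithm on a neighborhood (Proposition~\ref{prop:domain}). What can still be improved is the number of inverses that are used. Since the principal logarithm alone covers almost every rotation, one might expect a few more reference matrices to finish the task.

This paper shows that about $2^{n^2/8}$ reference matrices are necessary and sufficient, whereas the best possible family of local inverses has about $2n$ members. For $n=50$, any cover of $\Omega_n$ by nearby logarithms has at least $2^{298}$ members, while $98$ explicit branches suffice.

\subsection{Related Work}

Dieci et al.~\cite{DMPP} studied real logarithms of nearby matrices, and Dolcetti and Pertici~\cite{DP} described all skew-symmetric logarithms of a given rotation. Absil and Mataigne~\cite[Proposition~8.3]{AM} showed that $\exp:\sk_n\to\so_n$ is not open for $n\ge3$. The closest work is~\cite{DAGH}, which identifies the critical points of $\exp$ and the domain of each nearby logarithm. It does not count the domains needed for a cover, and we know of no earlier estimate of that number for general $n$.

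Counts of branches are known in related settings. On the unitary group, $n+1$ logarithms are obtained by moving the branch cut, an idea used by Singhof~\cite{Sin}. Moving the cut destroys the realness of the logarithm. Xiang and Li~\cite{XL} showed that exactly four continuous functions are needed to convert a rotation in $\so_3$ to a quaternion, and they also discuss $\so_4$. Our lower bound for arbitrary branches passes through axial maps, following the treatment of motion planning in projective spaces by Farber, Tabachnikov and Yuzvinsky~\cite{FTY}. Its topological inputs are due to Hopf~\cite{Hopf}, Adem, Gitler and James~\cite{AGJ}, and Davis~\cite{Dav}.

Our upper bound for nearby logarithms covers a closed spectral ball by translates of its interior. This is an instance of the illumination problem (see~\cite{RSS} for the polydisc), and it is handled by random covering in the manner of Rogers~\cite{Rog}. The required volume follows from Hua's polar coordinates~\cite{Hua}. The matching lower bound uses Berndtsson's theorem on Bergman kernels~\cite{Ber}. The idea of comparing volumes along a complex interpolation is borrowed from Cordero-Erausquin~\cite{CE}.

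\subsection{Contributions}

A \emph{branch} is a continuous map $L:U\to\sk_n$ on an open set $U\subset\so_n$ with $\exp(L(Q))=Q$. An \emph{atlas} is a family of branches whose domains cover $\Omega_n$. Throughout,
\[
n\ge3,\qquad m=\lfloor n/2\rfloor,\qquad k=\lceil n/2\rceil,\qquad d=k(k-1)/2 .
\]
Three results are proved.
\begin{enumerate}
\item The least size $\Nnear(n)$ of an atlas of nearby logarithms satisfies
\[
2^{d-2}\le\Nnear(n)\le12\,d\ln(16d)\,2^d
\]
(Theorem~\ref{thm:near}). For $n\ge5$, at least $2^{d-k}$ references remain necessary if the radius $\pi$ is abandoned and each branch returns a logarithm closest to its reference in the Frobenius norm (Theorem~\ref{thm:anchor}).
\item The least size $N(n)$ of an arbitrary atlas satisfies
\[
\max\{2^s,\ 2n-6s\}\le N(n)\le2n-2,\qquad s=\lceil\log_2n\rceil .
\]
Its exact value is found for $n\le9$ and whenever $n-1$ is a power of two (Theorem~\ref{thm:optimal}).
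\item The least size $N(n,\rho)$ of an atlas with relative margin $\rho$, in the sense of Definition~\ref{def:margin}, satisfies $\ln N(n,\rho)=\Theta(\ln n+\rho^2n)$ uniformly for $0<\rho\le1/8$ (Theorem~\ref{thm:margin}).
\end{enumerate}
The lower bounds concern families fixed in advance. They do not restrict methods that update the reference along a curve.

\subsection{Organization}

Section~\ref{sec:prelim} recalls the nearby logarithm and identifies $\Omega_n$. Section~\ref{sec:tame} proves the inequality for random complex structures, and Section~\ref{sec:near} uses it to count nearby logarithms. Arbitrary branches and margins are treated in Section~\ref{sec:optimal}.

\section{Preliminaries and Notation}\label{sec:prelim}

This section collects the facts from~\cite{DAGH} that are used later. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix and the Euclidean norm of a vector, and $\ball_\pi(A)=\{X\in\sk_n:\|X-A\|<\pi\}$.

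\subsection{Angles and the Nearby Logarithm}

A \emph{generator} is a matrix $G=vu^\T-uv^\T$ with $u,v$ orthonormal. The real Schur decomposition writes any $A\in\sk_n$ as
\begin{equation}\label{eq:schur}
A=\sum_{j=1}^m\theta_jG_j,\qquad G_j=v_ju_j^\T-u_jv_j^\T,
\end{equation}
with orthonormal $u_1,v_1,\dots,u_m,v_m$ and \emph{angles} $\theta_1\ge\dots\ge\theta_m\ge0$. For $n=3$, put $\theta_2=0$.

By~\cite[Theorem~3.8]{DAGH}, the derivative of $\exp$ is singular at $A$ if and only if
\begin{equation}\label{eq:conj}
\theta_i\pm\theta_j\in2\pi\Z\setminus\{0\}\ \text{ for some }i\ne j,\quad\text{or $n$ is odd and some }\theta_j\in2\pi\Z\setminus\{0\}.
\end{equation}
This condition is unaffected if the angles are reordered or given signs. The matrices that satisfy it form the \emph{tangent conjugate locus} $\conj$. Its complement is denoted by $\reg$, and the connected component of $0$ in $\reg$ is $\reg_0=\{\theta_1+\theta_2<2\pi\}$.

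If $A$ belongs to the component $\reg_e$ of $\reg$, then $\exp$ maps $\mathcal M_A=\reg_e\cap\ball_\pi(A)$ diffeomorphically onto an open set $\mathcal Z_A$~\cite[Theorem~4.11]{DAGH}. The inverse map is $\nlog_A:\mathcal Z_A\to\mathcal M_A$.

\subsection{Rotations that Admit a Branch}

The following statement rests on a special case of the classical failure of injectivity at conjugate points~\cite{War}. A direct proof is included.

\begin{proposition}\label{prop:domain}
Every branch is smooth, and its image is an open subset of $\reg$. Its domain is contained in $\Omega_n$. Conversely, each $Q\in\Omega_n$ has a logarithm $X\in\reg_0$ with $\|X\|\le\pi$, and hence $Q\in\mathcal Z_X$.
\end{proposition}

\begin{proof}
A branch $L:U\to\sk_n$ is a continuous injection between manifolds of equal dimension. By invariance of domain, $L(U)$ is open, and $\exp$ is injective on it. Recall that $\mathrm D\exp(X)[Y]=e^X\mathcal L_X(Y)$, where $\mathcal L_X(Y)=\int_0^1e^{-tX}Ye^{tX}\dd t$. Differentiating the integrand in $t$ gives
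\begin{equation}\label{eq:comm}
[\mathcal L_X(Y),X]=\mathcal L_X([Y,X])=e^{-X}Ye^X-Y .
\end{equation}
Suppose that $X\in\conj$, and take $Y\ne0$ in $\sk_n$ with $\mathcal L_X(Y)=0$. Then $Y$ commutes with $e^X$ by~\eqref{eq:comm}. It does not commute with $X$, for otherwise $\mathcal L_X(Y)=Y$. The curve $e^{tY}Xe^{-tY}$ therefore has nonzero velocity and constant exponential, so $X\notin L(U)$. Thus $L(U)\subset\reg$, and smoothness follows from the inverse function theorem.

If $Q\notin\Omega_n$, every logarithm of $Q$ has two angles that are positive odd multiples of $\pi$. Their sum places it in $\conj$. If $Q\in\Omega_n$, its Schur form gives a logarithm with $\theta_1\le\pi$ and $\theta_2<\pi$.
\end{proof}

\section{Random Complex Structures: A Sharp Taming Inequality}\label{sec:tame}

This section derives the constant $2^{-d}$ that governs the number of nearby logarithms.

\begin{definition}
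Let $\cs_n$ be the set of matrices in $\sk_n$ whose $m$ angles all equal $1$. It is one orbit under orthogonal conjugation, with invariant probability measure $\mu_n$. For $A\in\sk_n$, put
\[
\tame(A)=\{J\in\cs_n:(Ju)^\T Au\ge0\text{ for all }u\in\range J\}.
\]
\end{definition}

For even $n$, the elements of $\cs_n$ are the orthogonal complex structures, and the inequality is the non-strict version of the taming condition of symplectic geometry.

\subsection{Isotropic Coordinates}

The map $J\mapsto W_J=\{u+\im Ju:u\in\range J\}=\ker(\im J-I)$ identifies $\cs_n$ with the set of $m$-dimensional subspaces of $\CC^n$ on which the bilinear form $w^\T w'$ vanishes. For $w=u+\im Ju\in W_J$,
\begin{equation}\label{eq:form}
\|w\|^2=2\|u\|^2,\qquad w^\Her(\im A)w=2(Ju)^\T Au .
\end{equation}
Fix a decomposition~\eqref{eq:schur} of $A$. Put $J_0=\sum_jG_j$, $\Theta=\diag(\theta_1,\dots,\theta_m)$ and $w_j=(u_j+\im v_j)/\sqrt2$. For odd $n$, let $e$ be a real unit vector orthogonal to all $u_j,v_j$. In the coordinates $w=\sum_j(x_jw_j+y_j\overline{w_j})+ze$, with $z$ omitted for even $n$,
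\begin{equation}\label{eq:coords}
w^\T w=2x^\T y+z^2,\qquad w^\Her(\im A)w=x^\Her\Theta x-y^\Her\Theta y .
\end{equation}

\paragraph{Even dimension.}
For $n=2k$, the graph $\{y=Kx\}$ is isotropic exactly when the complex $k\times k$ matrix $K$ is skew-symmetric. These graphs form a cell isomorphic to $\CC^d$. The space $\cs_{2k}$ has two components of measure $1/2$, which are exchanged by any reflection. The cell lies in the component of $J_0$ and has full measure there, because its complement is given by $\det(J+J_0)=0$. On the cell, $\mu_{2k}=\nu/2$, where $\nu$ is the probability measure
\begin{equation}\label{eq:nu}
\mathrm d\nu(K)=c_k\det(I+K^\Her K)^{-(k-1)}\dd K .
\end{equation}
To verify this standard formula, let a rotation send $(x,Kx)$ to $(Mx,\tilde KMx)$. Preservation of the bilinear form shows that tangent vectors transform by $\dot K=M^\T\dot{\tilde K}M$, a congruence with real Jacobian $|\det M|^{2(k-1)}$. Preservation of the norm gives $I+K^\Her K=M^\Her(I+\tilde K^\Her\tilde K)M$. Hence~\eqref{eq:nu} is invariant. For even $n$, define $Z(K)=K$.

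\paragraph{Odd dimension.}
For $n=2k-1$, adjoin a unit vector $f$ orthogonal to $\R^n$, and put $w_k=(e+\im f)/\sqrt2$. A $k$-dimensional isotropic subspace of $\CC^{2k}$ meets $\CC^n$ in dimension $m$. Intersection with $\CC^n$ commutes with $\so_n$, which is transitive on $\cs_n$, so it carries $\nu$ to $\mu_n$. A vector of $\CC^{2k}$ lies in $\CC^n$ exactly when $x_k=y_k$. Write
\[
K=\begin{bmatrix}K'&\ell\\-\ell^\T&0\end{bmatrix},\qquad Z(K)=K'-\ell\ell^\T .
\]
The graph of $K$ then meets $\CC^n$ in the subspace
\begin{equation}\label{eq:odd}
x\in\CC^m,\qquad y=Z(K)x,\qquad x_k=y_k=-\ell^\T x .
\end{equation}

In either parity, \eqref{eq:form} and~\eqref{eq:coords} show that the element of $\cs_n$ represented by $K$ belongs to $\tame(A)$ if and only if
\begin{equation}\label{eq:tame}
Z(K)^\Her\,\Theta\,Z(K)\preceq\Theta .
\end{equation}

\subsection{Volume of Spectral Balls}

\begin{lemma}\label{lem:volume}
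For $r>0$, one has $\nu\{\|K\|<r\}=(r^2/(1+r^2))^d$. Moreover, for $J_0\in\cs_{2k}$ and $0<r<2$,
\begin{equation}\label{eq:ball}
\mu_{2k}\{J:\|J-J_0\|<r\}=\tfrac12(r/2)^{2d}.
\end{equation}
\end{lemma}

\begin{proof}
The squared singular values of $K$ are $t_1,\dots,t_q$, each repeated twice, where $q=\lfloor k/2\rfloor$. There is one more zero if $k$ is odd. By the polar coordinate formula for complex skew-symmetric matrices~\cite[Chapter~III]{Hua}, Lebesgue measure induces a density proportional to $\prod_{i<j}(t_i-t_j)^4\prod_jt_j^b$, where $b=2k-4q\in\{0,2\}$. The weight~\eqref{eq:nu} contributes $\prod_j(1+t_j)^{-2(k-1)}$.

Substitute $\xi_j=t_j/(1+t_j)$. The resulting exponent of $1-\xi_j$ is $2(k-1)-4(q-1)-b-2=0$. So $\xi$ has density proportional to $\prod_{i<j}(\xi_i-\xi_j)^4\prod_j\xi_j^b$ on $[0,1]^q$. This polynomial is homogeneous of degree $d-q$. Therefore $\max_j\xi_j<a$ has probability $a^d$ for $0<a<1$, which is the first claim.

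Next, $\|J-J_0\|^2=2-2\min_{\|u\|=1}(Ju)^\T J_0u$. Apply~\eqref{eq:form} and~\eqref{eq:coords} with $A=J_0$. The minimum is $-1$ off the cell and $(1-\|K\|^2)/(1+\|K\|^2)$ on it. On the cell this gives $\|J-J_0\|^2=4\|K\|^2/(1+\|K\|^2)$, and~\eqref{eq:ball} follows.
\end{proof}

\subsection{Equal Angles Are Extremal}

The comparison of different $A$ uses the following published result.

\begin{lemma}[{Berndtsson~\cite[Theorem~1.1]{Ber}}]\label{lem:ber}
Let $D\subset\CC\times\CC^d$ be a pseudoconvex domain with slices $D_t=\{z:(t,z)\in D\}$, and let $\phi$ be plurisubharmonic on $D$. Let $B_t(z)$ be the supremum of $|f(z)|^2$ over holomorphic $f$ on $D_t$ with $\int_{D_t}|f|^2e^{-\phi(t,\cdot)}\le1$. Then $\ln B_t(z)$ is plurisubharmonic on $D$ or identically $-\infty$.
\end{lemma}

\begin{theorem}\label{thm:tame}
For every nonzero $A\in\sk_n$,
\[
\mu_n(\tame(A))\le\begin{cases}2^{-d-1}&n\text{ even},\\2^{-d}&n\text{ odd}.\end{cases}
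\]
Equality holds when all angles of $A$ are equal.
\end{theorem}

\begin{proof}
Suppose first that $\theta_m=0$. Then $m\ge2$, since $\theta_1>0$. The $(m,m)$ entry of~\eqref{eq:tame} forces $Z(K)_{1m}=0$, which defines a $\nu$-null set. For even $n$, the reflection along $u_m$ fixes $A$ and exchanges the two components of $\cs_n$. Thus $\mu_n(\tame(A))=0$ in both parities.

Now let $\theta_m>0$. For even $n$ and $J$ off the cell, $W_J$ contains a nonzero vector with $x=0$. The Hermitian form~\eqref{eq:coords} is negative there, so $\tame(A)$ lies in the cell. For $t\in\CC$, define
\[
D_t=\{K:\|\Theta^tZ(K)\Theta^{-t}\|<1\}.
\]
Condition~\eqref{eq:tame} reads $\|\Theta^{1/2}Z(K)\Theta^{-1/2}\|\le1$.

Let $\lambda\in\CC$ act by $\lambda\cdot K=\lambda^2K$ for even $n$, and by $\lambda\cdot(K',\ell)=(\lambda^2K',\lambda\ell)$ for odd $n$. Then $Z(\lambda\cdot K)=\lambda^2Z(K)$. The positive level sets of $\|\Theta^{1/2}Z(K)\Theta^{-1/2}\|$ are thus uncountably many disjoint linear images of one another, so they are null. It remains to prove
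\begin{equation}\label{eq:goal}
\nu(D_{1/2})\le\nu(D_0)=2^{-d}.
\end{equation}

\emph{Convexity.} The set $D=\{(t,K):K\in D_t\}$ is a sublevel set of the norm of an entire matrix function, hence is pseudoconvex. It is connected, because it contains $\CC\times\{0\}$ and each slice is preserved by all $|\lambda|\le1$. Write the density~\eqref{eq:nu} as $e^{-\phi}$. By the Cauchy--Binet formula, $\det(I+K^\Her K)$ is a sum of squared moduli of polynomials, so $\phi$ is plurisubharmonic.

For $|\lambda|=1$ the action is a unitary congruence, by $\lambda I$ or by $\diag(\lambda I_m,1)$, and therefore preserves $\nu$. Let $f$ be holomorphic and square integrable on $D_t$. The mean of $f(\lambda\cdot K)$ over $|\lambda|=1$ is $f(0)$, so $\int_{D_t}f\dd\nu=f(0)\nu(D_t)$. The Cauchy--Schwarz inequality, which is an equality for constants, now gives $B_t(0)=1/\nu(D_t)$. By Lemma~\ref{lem:ber}, the finite function $h(t)=-\ln\nu(D_t)$ is subharmonic. It depends only on the real part of $t$, since imaginary powers of $\Theta$ are unitary. Hence $h$ is convex on $\R$.

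\emph{Symmetry.} Put $K^\flat=-K$ for even $n$ and $(K',\ell)^\flat=(-K',\ell)$ for odd $n$. This is the unitary congruence by $\im I$ or by $\diag(\im I_m,-\im)$, and $Z(K^\flat)=Z(K)^\T$. It preserves $\nu$ and maps $D_t$ onto $D_{-t}$. Thus $h$ is even, and convexity yields $h(1/2)\ge h(0)$.

\emph{The central slice.} We claim that $D_0=\{\|K\|<1\}$. Only odd $n$ needs an argument. For $\hat x=(x,-\ell^\T x)$, formula~\eqref{eq:odd} gives
\[
\|\hat x\|^2-\|K\hat x\|^2=\|x\|^2-\|Z(K)x\|^2 .
\]
So $\|K\|<1$ implies $\|Z(K)\|<1$. If $\|K\|\ge1$, the largest singular value of the skew-symmetric matrix $K$ is at least double. Its right singular subspace then meets the hyperplane of vectors $\hat x$ nontrivially, so $\|Z(K)\|\ge1$. Lemma~\ref{lem:volume} now gives $\nu(D_0)=2^{-d}$, which proves~\eqref{eq:goal}. When all angles agree, $D_{1/2}=D_0$.
\end{proof}

\section{The Number of Nearby Logarithms}\label{sec:near}

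This section applies Theorem~\ref{thm:tame} to rotations that have one angle equal to $\pi$ and all others equal to $\pi-\varepsilon$. The first angle rules out the reference $0$. The equality of the others leaves very few logarithms in $\reg$.

\subsection{A Family of Test Rotations}

\begin{lemma}\label{lem:test}
Let $G_1,\dots,G_m$ be generators of mutually orthogonal planes. Put $G=G_1$, $J'=G_2+\dots+G_m$ and
\[
Q_\varepsilon=\exp(\pi G+(\pi-\varepsilon)J'),\qquad0<\varepsilon<\pi .
\]
Then $Q_\varepsilon\in\Omega_n$. Every $X\in\reg$ with $\exp(X)=Q_\varepsilon$ can be written as $X=aG+bJ'$ with $|a|\ge\pi$ and $|b|\ge\pi-\varepsilon$.
\end{lemma}

\begin{proof}
The kernel of $I+Q_\varepsilon$ is the plane $\range G$. Since $X$ commutes with $Q_\varepsilon$, it preserves the eigenspaces of $Q_\varepsilon+Q_\varepsilon^\T$. These are $\range G$, $\range J'$ and, for odd $n$, a line. On the line $X$ vanishes. On $\range G$ it equals $aG$, with $a$ an odd multiple of $\pi$. If $m=1$, take $b=\pi$.

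Otherwise, $X$ commutes with $Q_\varepsilon-Q_\varepsilon^\T=2\sin(\varepsilon)J'$. Diagonalizing the Hermitian matrix $\im X$ on $\ker(\im J'-I)$ gives generators $G'_j$ of orthogonal planes such that $J'=\sum_jG'_j$ and $X=aG+\sum_jb_jG'_j$. Each $b_j$ is congruent to $\pi-\varepsilon$ modulo $2\pi$. By~\eqref{eq:conj}, $X\in\reg$ forces all $b_j$ to coincide.
\end{proof}

\subsection{Covering the Closed Spectral Ball}

\begin{lemma}\label{lem:cover}
There are at most $12\,d\ln(16d)\,2^d$ matrices $A_i\in\ball_\pi(0)$ such that the balls $\ball_\pi(A_i)$ cover $\{X\in\sk_n:\|X\|\le\pi\}$.
\end{lemma}

\begin{proof}
It suffices to treat $n=2k$. For $n=2k-1$, one pads $X$ with a zero row and column and keeps the leading $n\times n$ blocks of the $A_i$.

Put $\beta=1/(4d)$ and $r=\sqrt2(1-\beta)$, and take a maximal $\beta$-separated subset of $\cs_{2k}$. The open balls of radius $\beta/2$ around its points are disjoint. By~\eqref{eq:ball}, it has at most $M=2(16d)^{2d}$ points. A ball of radius $r$ has measure $2^{-d-1}(1-\beta)^{2d}\ge2^{-d-2}$.

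Draw $N=\lceil2^{d+2}\ln M\rceil\le12\,d\ln(16d)\,2^d$ independent points $J_i$ from $\mu_{2k}$. The probability that their $r$-balls miss a point of the separated set is at most $M(1-2^{-d-2})^N<1$. Hence the $J_i$ can be chosen so that each $J\in\cs_{2k}$ is within distance $r+\beta<\sqrt2$ of some $J_i$. For that $i$,
\[
(Ju)^\T J_iu\ge\kappa\|u\|^2\quad\text{for all }u,\qquad\text{where }\kappa=1-(r+\beta)^2/2\in(0,1).
\]
It follows that $\|J-\kappa J_i\|^2\le1-\kappa^2$.

Set $A_i=\frac\pi2\kappa J_i$. Given $X=\sum_j\theta_jG_j$ with $0\le\theta_j\le\pi$, let $J=\sum_jG_j$ and choose $i$ as above. Then
\[
\|X-A_i\|\le\|X-\tfrac\pi2J\|+\tfrac\pi2\|J-\kappa J_i\|\le\tfrac\pi2+\tfrac\pi2\sqrt{1-\kappa^2}<\pi .\qedhere
\]
\end{proof}

\subsection{Matching Bounds}

\begin{theorem}\label{thm:near}
For every $n\ge3$,
\[
2^{d-2}\le\Nnear(n)\le12\,d\ln(16d)\,2^d .
\]
The lower bound also holds for covers of $\Omega_n$ by the larger sets $\exp(\reg\cap\ball_\pi(A))$ with arbitrary $A\in\sk_n$.
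\end{theorem}

\begin{proof}
The matrices $A_i$ of Lemma~\ref{lem:cover} lie in $\reg_0$. By Proposition~\ref{prop:domain}, each $Q\in\Omega_n$ has a logarithm in $\reg_0$ of norm at most $\pi$. That logarithm belongs to some $\reg_0\cap\ball_\pi(A_i)=\mathcal M_{A_i}$, which proves the upper bound.

Suppose now that the sets $\exp(\reg\cap\ball_\pi(A_i))$, $1\le i\le N$, cover $\Omega_n$. Fix $G$ and $J'$ as in Lemma~\ref{lem:test}. For each $\varepsilon$ there are an index $i$ and a matrix $X=aG+bJ'$ with $|a|\ge\pi$, $|b|\ge\pi-\varepsilon$ and $\|X-A_i\|<\pi$. Since $\|X\|\ge\pi$, we have $A_i\ne0$. Let $\eta,\eta'$ be the signs of $a,b$, and put $J=\eta G+\eta'J'\in\cs_n$. Every unit vector $u\in\range J$ satisfies
\[
(Ju)^\T A_iu\ge(Ju)^\T Xu-\pi\ge-\varepsilon .
\]
Some triple $(i,\eta,\eta')$ occurs along a sequence $\varepsilon\to0$. Thus at least one of the four matrices $\pm G\pm J'$ belongs to $\tame(A_i)$ for some nonzero $A_i$.

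This holds for every pair $(G,J')$. Conjugate the pair by a Haar-distributed orthogonal matrix. Each of the four matrices then has law $\mu_n$, so Theorem~\ref{thm:tame} and the union bound give $1\le4N\,2^{-d}$.
\end{proof}

\subsection{Closest Logarithms without a Radius}

A natural attempt to enlarge the domains is to drop the radius $\pi$ and return whichever logarithm is closest to the reference.

\begin{definition}
A branch $L:U\to\sk_n$ is \emph{anchored at} $A\in\sk_n$ if, for each $Q\in U$, the matrix $L(Q)$ minimizes $\|X-A\|_\Fro$ over all $X\in\sk_n$ with $\exp(X)=Q$.
\end{definition}

\begin{theorem}\label{thm:anchor}
The branch $\nlog_A$ is anchored at $A$. For $n\ge5$, every atlas of anchored branches uses at least $2^{d-k}$ distinct anchors. Hence the least number of anchors is $2^{n^2/8+O(n)}$.
\end{theorem}

\begin{proof}
Let $X\in\mathcal M_A$ and $e^{X'}=e^X$. Since $X'$ commutes with $e^X$ and $\mathcal L_X$ is invertible, \eqref{eq:comm} gives $[X',X]=0$. So $\Delta=X'-X$ satisfies $e^\Delta=I$, and its nonzero singular values are at least $2\pi$. With $\|\cdot\|_*$ the nuclear norm,
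\[
\|X'-A\|_\Fro^2-\|X-A\|_\Fro^2=\|\Delta\|_\Fro^2+2\langle\Delta,X-A\rangle\ge2\|\Delta\|_*(\pi-\|X-A\|)\ge0 .
\]
This proves the first statement.

Consider an atlas with anchors $A_1,\dots,A_N$. A branch anchored at $0$ takes values of norm at most $\pi$. Its image is open, so these norms are less than $\pi$, and its domain contains no $Q_\varepsilon$. Each $Q_\varepsilon$ is therefore covered by a branch with a nonzero anchor $A_i$. By Proposition~\ref{prop:domain}, the value of that branch at $Q_\varepsilon$ has the form $X=aG+bJ'$ of Lemma~\ref{lem:test}.

Let $\eta'$ be the sign of $b$. For a unit vector $u\in\range J'$, put $v=\eta'J'u$ and $E=vu^\T-uv^\T$. The generator $E$ commutes with $X$, so $X-2\pi E$ is another logarithm of $Q_\varepsilon$. Minimality gives
\[
0\le\|X-2\pi E-A_i\|_\Fro^2-\|X-A_i\|_\Fro^2=8\pi\bigl(\pi-v^\T(X-A_i)u\bigr).
\]
Since $v^\T Xu=|b|$, it follows that $(\eta'J'u)^\T A_iu\ge-\varepsilon$.

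Let $A_i^H$ denote the compression of $A_i$ to $H=\ker G$. Letting $\varepsilon\to0$ as before, one of $\pm J'$ belongs to $\tame(A_i^H)$ for some nonzero $A_i$. Now conjugate $(G,J')$ at random. For $A_i\ne0$, the function $H\mapsto\|A_i^H\|_\Fro^2$ on the Grassmannian is real analytic and not identically zero, so $A_i^H\ne0$ almost surely. Given $G$, both $J'$ and $-J'$ have law $\mu_{n-2}$ on $H$. Theorem~\ref{thm:tame} in dimension $n-2$ yields $1\le2N\,2^{-(k-1)(k-2)/2}$, that is, $N\ge2^{d-k}$. The last statement follows from Theorem~\ref{thm:near}.
\end{proof}

\section{Arbitrary Branches: An Atlas of Nearly Optimal Size}\label{sec:optimal}

The proofs above show that a reference matrix has to orient all planes of a test rotation consistently. Only one of these planes carries the eigenvalue $-1$. This section builds branches that orient that plane alone.

\subsection{Construction of the Branches}

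Let $\sigma(Q)$ and $\delta(Q)$ be the smallest and the third smallest singular values of $I+Q$. Both are $1$-Lipschitz in $Q$. In terms of a logarithm of $Q$ with angles in $[0,\pi]$,
\[
\sigma(Q)=2\cos(\theta_1/2),\qquad\delta(Q)=2\cos(\theta_2/2).
\]
Thus $\Omega_n=\{\delta>0\}$, and the principal logarithm $\log$ is defined on $\{\sigma>0\}$. On the open set $\{\sigma<\delta\}$, the right singular subspace for $\sigma(Q)$ is the plane of $G_1$. The orthogonal projector $\Pi_Q$ onto this plane depends continuously on $Q$.

\begin{lemma}\label{lem:branch}
For each $B\in\sk_n$, there is a branch $L_B$ on the open set
\[
U_B=\{Q\in\so_n:\sigma(Q)<\delta(Q),\ \Pi_QB\Pi_Q\ne0\}.
\]
\end{lemma}

\begin{proof}
The matrix $G=\Pi_QB\Pi_Q/\|\Pi_QB\Pi_Q\|$ is a generator of $\range\Pi_Q$ and is continuous on $U_B$. On this plane $Q$ is a rotation, which is not the identity because $\sigma(Q)<2$. So it equals $\exp(\tau G)$ there for a unique $\tau\in(0,2\pi)$, and $\tau$ is continuous. The matrix $Q\exp(-\tau G)$ commutes with $G$ and does not have the eigenvalue $-1$. Put
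\begin{equation}\label{eq:branch}
L_B(Q)=\tau G+\log\bigl(Q\exp(-\tau G)\bigr).
\end{equation}
This map is continuous, and its exponential is $Q$.
\end{proof}

\begin{proposition}\label{prop:atlas}
For $3\le l\le2n-1$, let $B_l=\sum_{i<j,\ i+j=l}(e_je_i^\T-e_ie_j^\T)$. The principal logarithm and the $2n-3$ branches $L_{B_l}$ form an atlas. Moreover, $N(n)\le4$ for $n\le4$, and $N(n)\le8$ for $n\le8$.
\end{proposition}

\begin{proof}
A rotation in $\Omega_n$ outside the principal domain has $0=\sigma<\delta$. It therefore suffices to find, in any plane, vectors $u,v$ with $v^\T B_lu\ne0$ for some $l$. Take an echelon basis $u,v$ whose first nonzero entries are in positions $p<q$. For $i<j$, the minor $u_iv_j-u_jv_i$ vanishes unless $i\ge p$ and $j\ge q$. Hence $v^\T B_{p+q}u=u_pv_q\ne0$.

In $\R^4$ and $\R^8$, use instead the $3$ and $7$ matrices of left multiplication by the imaginary units of the quaternions and octonions. They are skew-symmetric and send a unit vector $u$ to an orthonormal basis of $u^\perp$, so they have the same property. For smaller $n$, take their leading blocks.
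\end{proof}

The matrices $B_l$ are supported on single antidiagonals. One real Schur decomposition of $Q$ is enough to select a valid branch and to evaluate~\eqref{eq:branch}.

\subsection{A Topological Lower Bound}

For $q>p$, a map $\R P^p\times\R P^p\to\R P^q$ is \emph{axial} if it is homotopically nontrivial on each factor. Two published results are used.
\begin{enumerate}[(i)]
\item Such an axial map exists if and only if $\R P^p$ immerses in $\R^q$~\cite{AGJ}; see also~\cite{FTY}.
\item For $p\ge1$, the space $\R P^{2(p+\alpha(p)-1)}$ does not immerse in $\R^{4p-2\alpha(p)}$, where $\alpha(p)$ is the number of ones in the binary expansion of $p$~\cite{Dav}.
\end{enumerate}

\begin{lemma}\label{lem:axial}
An atlas with $N$ branches yields a continuous map $f:S^{n-1}\times S^{n-1}\to\R^N\setminus\{0\}$ that is odd in each variable.
\end{lemma}

\begin{proof}
The product of reflections $F(u,v)=(I-2uu^\T)(I-2vv^\T)$ fixes the orthogonal complement of $u$ and $v$, so it lies in $\Omega_n$. The Clifford product $\tilde F(u,v)=uv$ lifts $F$ to the double cover $\mathrm{Spin}(n)$ and is odd in each variable.

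Composing a branch $L_i:U_i\to\sk_n$ with the exponential of $\mathrm{Spin}(n)$ gives a continuous section $\gamma_i$ of the double cover over $U_i$. On $F^{-1}(U_i)$, write $\tilde F=\eta_i\cdot(\gamma_i\circ F)$. The sign $\eta_i$ is locally constant and odd in each variable. Let $(\chi_i)$ be a partition of unity on $\Omega_n$ subordinate to $(U_i)$. The functions $f_i=\eta_i\cdot(\chi_i\circ F)$, extended by zero, are continuous and have no common zero.
\end{proof}

\begin{theorem}\label{thm:optimal}
For $n\ge3$ and $s=\lceil\log_2n\rceil$,
\[
\max\{2^s,\ 2n-6s\}\le N(n)\le2n-2 .
\]
If $n-1$ is a power of two, then $N(n)=2n-2$. For $n=3,\dots,9$, the values of $N(n)$ are $4,4,8,8,8,8,16$.
\end{theorem}

\begin{proof}
Put $N=N(n)$. Lemma~\ref{lem:axial} gives a map $\R P^{n-1}\times\R P^{n-1}\to\R P^{N-1}$. By oddness, it pulls the tautological line bundle back to the tensor product of the two tautological bundles. Taking first Stiefel--Whitney classes gives Hopf's condition~\cite{Hopf}
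\[
(a+b)^N=0\quad\text{in }\ \Z_2[a,b]/(a^n,b^n).
\]
All binomial coefficients in $(a+b)^{2^s-1}$ are odd, and $a^{2^{s-1}}b^{2^{s-1}-1}\ne0$ because $2^{s-1}<n$. Hence $N\ge2^s\ge n$.

Composition with the inclusion into $\R P^N$ gives an axial map, so $\R P^{n-1}$ immerses in $\R^N$ by~(i). Let $p=\lfloor(n-1)/2\rfloor-s+1\ge n/2-s$. If $p\le0$, then $2n-6s<0$ and there is nothing to prove. Otherwise $\alpha(p)\le s$, so $2(p+\alpha(p)-1)\le n-1$. By~(ii), $N>4p-2\alpha(p)\ge2n-6s$.

Proposition~\ref{prop:atlas} supplies the upper bounds. They equal $2^s$ when $n\le8$ and when $n-1$ is a power of two.
\end{proof}

\subsection{The Cost of a Margin}

In computation, the selected branch should remain valid when the input is perturbed. The admissible perturbation must shrink near the boundary of $\Omega_n$, and $\delta$ provides a scale for this.

\begin{definition}\label{def:margin}
An atlas has \emph{relative margin} $\rho$ if, for every $Q\in\Omega_n$, one of its domains contains $\{Q'\in\so_n:\|Q'-Q\|<\rho\,\delta(Q)\}$. The least size of such an atlas is $N(n,\rho)$.
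\end{definition}

\begin{theorem}\label{thm:margin}
There is an absolute constant $C$ such that, for $n\ge3$ and $0<\rho\le1/8$,
\[
\max\{n,\ e^{(n-3)\rho^2/2}\}\le N(n,\rho)\le C\,n^2\ln(n)\,e^{49\rho^2n}.
\]
In particular, $\ln N(n,\rho)=\Theta(\ln n+\rho^2n)$ uniformly in this range.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The bound $n$ is contained in Theorem~\ref{thm:optimal}. For $v$ in the unit sphere $S^{n-2}$ of $e_n^\perp$, put $Q_v=I-2e_ne_n^\T-2vv^\T$. Then $\delta(Q_v)=2$ and $\|Q_v-Q_w\|=2\sin\angle(v,w)$. Let $\omega=\arcsin\rho$.

Consider a branch $L:U\to\sk_n$. If $Q_v\in U$, then $L(Q_v)$ acts on $\ker(I+Q_v)$ as a nonzero multiple of a generator. Hence the odd continuous function $\psi(v)=v^\T L(Q_v)e_n$ has no zero. Let $E_L$ be the set of $v$ such that $Q_w\in U$ whenever $\angle(v,w)<\omega$, and $\psi(v)>0$. Caps are connected, so $\psi>0$ on the open $\omega$-neighborhood of $E_L$. Since $\psi$ is odd, this neighborhood has normalized measure at most $1/2$.

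By L\'evy's isoperimetric inequality~\cite{Led}, caps have the smallest $\omega$-neighborhoods among sets of given measure. The measure of $E_L$ is therefore at most that of a cap of radius $\pi/2-\omega$, namely
\[
\frac{\int_\omega^{\pi/2}\cos^{n-3}t\dd t}{2\int_0^{\pi/2}\cos^{n-3}t\dd t}\le\tfrac12\cos^{n-3}\omega\le\tfrac12e^{-(n-3)\rho^2/2}.
\]
Here we used $\cos(\omega+t)\le\cos\omega\cos t$. For an atlas with margin $\rho$, the sets $E_L$ and $-E_L$ cover the sphere, and the lower bound follows.

\emph{Choice of the matrices.} We may assume that $\rho\ge1/(8\sqrt n)$, since raising $\rho$ to this value changes $\rho^2n$ by at most $1/64$. Let $B$ be the leading $n\times n$ block of a $\mu_{2k}$-random matrix, so that $\|B\|\le1$. For fixed orthonormal $u,v\in\R^n$, the number $v^\T Bu$ is distributed as one coordinate of a uniform point on $S^q$, where $q=2k-2<n$.

Each of the two caps on which this coordinate has modulus at least $7\rho$ projects onto a $q$-dimensional ball of radius $(1-49\rho^2)^{1/2}$. The area of $S^q$ is at most $\pi q$ times the volume of the unit $q$-ball. Since $1-x\ge e^{-2x}$ on $[0,49/64]$,
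\[
\Pr\{|v^\T Bu|\ge7\rho\}\ge\frac{2}{\pi q}(1-49\rho^2)^{q/2}\ge\frac{e^{-49\rho^2n}}{2n}.
\]
In the norm $\|u\|+\|v\|$, the orthonormal pairs have a $\rho$-net of at most $(1+4/\rho)^{2n}$ such pairs, by the usual volume bound. A union bound gives a family of $\lceil4n^2\ln(1+4/\rho)e^{49\rho^2n}\rceil$ matrices $B$ that reaches $7\rho$ on every pair of the net. Consequently, for every orthonormal pair, some member of the family satisfies $|v^\T Bu|\ge6\rho$.

\emph{Verification of the margin.} Take the principal logarithm together with these $L_B$. Let $Q\in\Omega_n$, write $\delta=\delta(Q)$, and let $\|Q'-Q\|<\rho\delta$. If $\sigma(Q)\ge\rho\delta$, then every such $Q'$ lies in the principal domain.

Otherwise, take an orthonormal basis $u,v$ of $\range\Pi_Q$ and a member $B$ with $|v^\T Bu|\ge6\rho$. We have $\sigma(Q')<2\rho\delta<(1-\rho)\delta<\delta(Q')$, so $\Pi_{Q'}$ is defined. Moreover,
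\[
(1-\rho)\delta\,\|u-\Pi_{Q'}u\|\le\|(I+Q')u\|<2\rho\delta .
\]
Thus $\|u-\Pi_{Q'}u\|<3\rho$, and the same holds for $v$. It follows that $|v^\T\Pi_{Q'}B\Pi_{Q'}u-v^\T Bu|<6\rho$. Hence $\Pi_{Q'}B\Pi_{Q'}\ne0$, and every such $Q'$ lies in $U_B$.
\end{proof}

\section{Conclusion}

Nearby logarithms reach every rotation that admits a continuous local logarithm, but a fixed family of them needs $2^{n^2/8+O(n)}$ members to do so. Choosing the Frobenius-closest logarithm leaves this rate unchanged. Orienting only the plane of largest rotation reduces the count to $2n-2$, and no family of continuous branches can save more than $O(\log n)$ further members. A fixed relative margin $\rho\le1/8$ raises the optimal count to $e^{\Theta(n)}$. In this range of margins, polynomially many branches suffice exactly when $\rho=O(\sqrt{\ln(n)/n})$. The exact value of $N(n)$ for general $n$ and the polynomial factor in $\Nnear(n)$ are not determined here.

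\end{document}
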